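# Inductive Bias of Adversarial Training Beyond the Linear Margin: A Sharp Transition to Optimal Robustness in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with radius $c$ asks a classifier to be correct within distance $c$ of the data. We show that its inductive bias can deliver far more. We study two-layer ReLU networks of width $m$ on $n$ nearly orthonormal points with balanced labels, where clean training is known to give robust radius only $O(1/\sqrt n)$. We prove a sharp transition as $c$ crosses the margin $\gamma\approx1/\sqrt n$ of the best *linear* classifier. If $c/\gamma$ is a constant below one, every maximum margin network has robust radius $O(1/\sqrt n)$, whatever its width. If $c/\gamma$ is a constant above one, every maximum margin network has robust radius $\Theta(\min\{1,\sqrt{m/n}\})$, which is the best possible at that width. The robustness obtained can thus exceed the robustness trained for by a factor of order $\sqrt n$. KKT conditions alone do not imply this. We prove directly that gradient flow on polynomially wide networks, from a random sign initialization, undergoes the same transition. The maximum margin results extend to test data from Gaussian mixtures and to $\ell_q$-norm perturbations.

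## 1 Introduction

Overparameterized networks can fit their training data in many ways, and the training algorithm decides among them. For classification, gradient methods favor a large margin in parameter space (Lyu and Li, 2020). This preference can harm robustness. On nearly orthogonal or clustered data, gradient flow finds ReLU networks that very small perturbations can fool, although robust networks exist (Vardi et al., 2022; Frei et al., 2023).

The usual remedy is adversarial training (Madry et al., 2018). Li, Fang, Xu and Zhao (2019) asked whether gradient descent based adversarial training (GDAT) has an inductive bias of its own, and whether that bias explains the robustness it produces. They treated linear classifiers with a training radius $c$ below the margin $\gamma$ of the data. For $\ell_2$ perturbations, GDAT then reaches the same classifier as clean training, only faster. They also observed that the problem changes character at $c=\gamma$, beyond which a linear model cannot drive the loss to zero.

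A neural network can still do so. To our knowledge, however, existing guarantees for adversarially trained networks certify robustness only at the scale of the training radius. Every solution of small loss has that property on the training data, so such guarantees do not show what the bias adds. We therefore ask:

> ***Can the inductive bias of adversarial training make a network much more robust than its loss requires? If so, how large must the training radius be?***

We answer both questions in the setting of the negative results above. The critical radius turns out to be the threshold $\gamma$ of the linear theory.

**Main Contributions.**

- We prove that maximum margin networks have robust radius $O(1/\sqrt n)$ when $c/\gamma$ is a constant below one, and $\Theta(\min\{1,\sqrt{m/n}\})$ when it is a constant above one (Theorem 3.5). The latter order is optimal among all networks of width $m$. For larger training radii, it is still attained on most samples (Theorem 3.6).
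- We prove the same transition for gradient flow on both layers of a polynomially wide network with a random sign initialization (Theorem 3.7). Above the threshold, the flow comes within a factor $1-O(1/\sqrt n)$ of the globally optimal margin and stays there forever. We do not assume that it ever fits the data.
- We obtain optimal robustness on test data from Gaussian mixtures (Corollary 3.8), and a transition at the $\ell_q$-norm margin for $\ell_q$ perturbations (Theorem 3.10).

**Paper Organization.** Section 2 gives the setting and reviews earlier work. Section 3 states the results and explains the mechanism. Section 4 discusses limitations. All proofs are in the appendices.

**Notations.** We write $\sigma(t)=t_+=\max\{t,0\}$ and $[n]=\{1,\dots,n\}$. For $q\in[2,\infty]$, perturbations in $\mathbb R^d$ are measured by the rescaled norm $\|z\|=d^{1/2-1/q}\|z\|_q$, which satisfies $\|z\|_2\le\|z\|$. Its dual is $\|\cdot\|_*$, and $\mathrm{Lip}(f)$ is the Lipschitz constant of $f$ on $(\mathbb R^d,\|\cdot\|)$. The symbol $\partial$ denotes the Clarke subdifferential. We write $\operatorname{avg}_\pm$ for the average over the samples with label $\pm1$.

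## 2 Background

The dataset is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$. Let $X=[x_1,\dots,x_n]$ and $y=(y_1,\dots,y_n)$. We make the following assumption throughout.

**Assumption 2.1.** Each label occurs $k=n/2$ times, and $\zeta:=\|X^\top X-I\|_{\mathrm{op}}\le n^{-1/2}$.

The second condition holds with high probability for independent $x_i\sim\mathcal N(0,I/d)$ when $d\ge Cn^2$.

We train both layers of the network
$$f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j^\top x),\qquad \theta=(a,W).$$
Let $B_i=\{x:\|x-x_i\|\le c\}$. The adversarial margins and the adversarial risk are
$$M_i(\theta)=\min_{x\in B_i}y_if_\theta(x),\qquad M(\theta)=\min_iM_i(\theta),\qquad \mathcal L_{\mathrm{adv}}(\theta)=\frac1n\sum_{i=1}^ne^{-M_i(\theta)}.$$
We study GDAT in continuous time,
$$\dot\theta(t)\in-\partial\mathcal L_{\mathrm{adv}}(\theta(t))\quad\text{for almost every }t\ge0,\tag{1}$$
together with the associated margin problem
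$$\min_\theta\ \tfrac12\|\theta\|_2^2\quad\text{s.t.}\quad M_i(\theta)\ge1\ \text{ for all }i\in[n].\tag{2}$$
A *maximum margin network* is a global solution of (2). Such solutions are a standard model of long or weakly regularized training (Wei et al., 2019; Chizat and Bach, 2020).

The bias of GDAT for linear models was identified by Li et al. (2019), with related margin bounds by Charles et al. (2019). Later work treats other optimizers (Tsilivis et al., 2024) and large stepsizes (Feng and Paudice, 2026). Lyu and Zhu (2022) show for homogeneous networks that limit directions are KKT points of a margin problem on the adversarial examples. Another line of work proves that adversarial training of networks succeeds at the training radius, either in the kernel regime (Gao et al., 2019; Zhang et al., 2020) or on data with planted features (Allen-Zhu and Li, 2021; Li and Li, 2025). In the linear example of Tsipras et al. (2019), a small $\ell_\infty$ radius suffices to select a planted robust feature. Our data have no robust linear feature.

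For clean training, Vardi et al. (2022) and Frei et al. (2023) prove that every KKT point is vulnerable at radius $O(1/\sqrt n)$ in our scaling, where $n$ counts points or clusters. Li, Pan, Lyu and Li (2025) attribute this to the averaging of features and recover robustness by supplying cluster labels. Min and Vidal (2024) recover it by changing the activation. We keep the binary labels and the ReLU. The tradeoff $\sqrt{m/n}$ between width and robustness is the law conjectured by Bubeck, Li and Nagaraj (2021); see Shmalo (2026) for recent progress. That law concerns what a network can represent, whereas our results concern which network is selected.

## 3 Theoretical Results

We first define robustness in input space.

**Definition 3.1.** The robust radius at sample $i$ is $\rho_i(\theta)=\inf\{\|\delta\|:y_if_\theta(x_i+\delta)\le0\}$. The robust radius of the network is $\rho(\theta)=\min_i\rho_i(\theta)$. We set $\rho_*=\min\{1,\sqrt{m/n}\}$.

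Let $\mu_\pm=\operatorname{avg}_\pm x_i$. The linear margin and half the distance between the class means are
$$\gamma=\max_{\|v\|_*\le1}\min_iy_ix_i^\top v=\min_{\lambda\ge0,\ \sum_i\lambda_i=1}\Big\|\sum_i\lambda_iy_ix_i\Big\|,\qquad \bar\gamma=\tfrac12\|\mu_+-\mu_-\|.$$
For $q=2$, Assumption 2.1 gives
$$(1-\zeta)/\sqrt n\le\gamma\le\bar\gamma\le(1+\zeta)/\sqrt n.\tag{3}$$

Let $N(\theta)=\sum_j|a_j|\|w_j\|_2$. We have $N(\theta)\le\|\theta\|_2^2/2$, with equality after a rescaling of the neurons that leaves $f_\theta$ unchanged. Solutions of (2) therefore maximize $M/N$. When $N(\theta)>0$, we measure this ratio by the *margin deficit*
$$\varepsilon(\theta)=1-\frac{4M(\theta)}{sN(\theta)},\qquad s=\sqrt{\frac{1+\zeta}{k}}.$$

Our first result describes what width $m$ permits.

**Proposition 3.2.** Let $D=\max_{\|\lambda\|_2=1}\|X\lambda\|$, so that $D\le\sqrt{1+\zeta}$ when $q=2$.

(a) Every network of width $m$ satisfies $\frac1n\sum_i\rho_i(\theta)\le D\rho_*$.

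(b) If $m\ge4$ and $\zeta+4c/\rho_*<1$, then maximum margin networks exist, and each has $\varepsilon(\theta)\le\zeta+4c/\rho_*$.

Part (a) is a rank argument like the one that Bubeck et al. (2021) use for undercomplete networks.

When $c<\gamma$, all perturbed samples $y_ix$ make an acute angle with one direction. This observation drives the linear analysis of Li et al. (2019). In a network it tilts every neuron toward that direction, which then serves as an attack, as it does for clean training in Vardi et al. (2022).

**Lemma 3.3.** Let $\mathcal K$ be the convex cone generated by $\{y_ix:i\in[n],\,x\in B_i\}$. Suppose that $\|u\|=1$ and $y_ix^\top u\ge\beta>0$ for all $i$ and all $x\in B_i$. If $N(\theta)>0$ and $a_jw_j\in\mathcal K$ for every $j$, then for each $t>8(1+c\sqrt n)/(n\beta)$ some sample satisfies $y_if_\theta(x_i-ty_iu)<0$. Every maximum margin network meets these two conditions on $\theta$.

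Above the threshold, a large margin forces a small Lipschitz constant on the whole input space. The next lemma is the center of our analysis.

**Lemma 3.4.** Suppose that $\Delta:=c-\bar\gamma>0$. Every network with $N(\theta)>0$ satisfies $\varepsilon(\theta)\ge0$ and
$$\mathrm{Lip}(f_\theta)\le\varepsilon(\theta)N(\theta)\,(2+s/\Delta).$$
In particular, if $\varepsilon(\theta)\le1/2$, then
$$\rho(\theta)\ge\frac{M(\theta)}{\mathrm{Lip}(f_\theta)}\ge\frac{\min\{s,\Delta\}}{24\,\varepsilon(\theta)}.$$

The reason is as follows. The adversary can translate the two classes so that they have a common mean $z$. This cancels the linear part of each ReLU and caps the margin at $sN/4$. The cancellation alone does not force robustness, since for a single $z$ four neurons can nearly attain the cap. But the adversary can place $z$ anywhere in a ball of radius $\Delta$, and a neuron loses margin at first order in $|w_j^\top z|$. A network close to the cap must therefore keep $\sum_j|a_j||w_j^\top u|$ small in every direction $u$. Its neurons have to spread out as far as the width allows.

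### 3.1 Adversarial Perturbation with Bounded $\ell_2$-Norm

In this subsection $q=2$, and we write $c=\kappa/\sqrt n$. By (3), the linear margin corresponds to $\kappa=1\pm\zeta$.

**Maximum Margin Networks.** The three results above combine to give the transition.

**Theorem 3.5 (Transition at the Linear Margin).** Let $\kappa\ne1$, $n\ge4/(1-\kappa)^2$ and $\min\{m,n\}\ge100\max\{1,\kappa^2\}$. Every maximum margin network satisfies
$$\rho(\theta)\le\frac{32}{(1-\kappa)\sqrt n}\qquad\text{if }\kappa<1,$$
and
$$\rho(\theta)\ge\frac{M(\theta)}{\mathrm{Lip}(f_\theta)}\ge\frac{\min\{1,\kappa-1\}}{240\,\kappa}\,\min\Big\{1,\sqrt{\frac mn}\Big\}\qquad\text{if }\kappa>1.$$

For example, let $m\ge n$. Raising $c$ from $0.99\gamma$ to $1.01\gamma$ raises the robust radius from $O(1/\sqrt n)$ to a constant fraction of the distance between the samples.

This gain comes from the bias and is not imposed by the constraints. Take a maximum margin network of width $\lceil100\kappa^2\rceil$ and pad it with zero neurons. It is feasible for (2) at every larger width, and it remains a KKT point. Yet its robust radius is only $O(c)$, by Proposition 3.2(a).

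The lower bound in Theorem 3.5 weakens as $\kappa$ grows. The next theorem removes this dependence at the cost of a fraction of the samples.

**Theorem 3.6 (Larger Training Radii).** Let $2/\sqrt n\le c\le\rho_*/10$. Every maximum margin network has $\rho_i(\theta)\ge\rho_*/5000$ for all but a fraction $40c/\rho_*$ of the samples.

When $c$ is itself of order $\rho_*$, the constraints already give the optimal order of robustness.

**Gradient Flow.** Since some KKT points are not robust, a guarantee for (1) requires us to follow the trajectory. We initialize with
$$a_j(0)=\alpha_j,\qquad w_j(0)=\frac rm\sum_{i=1}^n\xi_{ji}x_i,\tag{4}$$
where all $\alpha_j$ and $\xi_{ji}$ are independent uniform signs and $r>0$ is a scale. This initialization does not use the labels. For one-hot inputs it is the ordinary random sign initialization.

**Theorem 3.7 (Transition for Gradient Flow).**

(i) Let $\kappa<1$ and $n\ge4/(1-\kappa)^2$. For any width and any initialization with $|a_j(0)|>\|w_j(0)\|_2$ for all $j$, every solution of (1) satisfies
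$$\limsup_{t\to\infty}\rho(\theta(t))\le\frac{32}{(1-\kappa)\sqrt n}.$$

(ii) For each $\kappa>1$ there is a constant $C$ with the following property. Let $n\ge C$, $\zeta\le n^{-5}$, $m\ge n^9$ and $0<r\le n$. With probability at least $1-e^{-n}$ over (4), every solution of (1) has a time $t_0\le e^{Cr}$ at which
$$\varepsilon(\theta(t))\le C/\sqrt n\qquad\text{and}\qquad\rho(\theta(t))\ge1/C.\tag{5}$$
If $r\ge\sqrt n\log n$, then (5) holds for all $t\ge t_0$.

The initialization in (ii) also satisfies the hypothesis of (i). Both outcomes therefore occur for the same data, width and initial weights, and only the training radius differs.

To prove (ii), we freeze some of the activation patterns to obtain a concave problem at infinite width. Its flow treats all samples symmetrically and reaches a nearly optimal margin. We show that the frozen patterns are almost always the true ones, and couple the finite network to this flow in the manner of mean-field analyses (Mei et al., 2018). The margin monotonicity of Lyu and Li (2020) then preserves the margin. Telgarsky (2023) also passes from a finite time to all times in this way.

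**Test Robustness.** The Lipschitz bound is global, so it also controls unseen inputs. We now regard the $x_i$ as cluster centers, as in Frei et al. (2023). A point of cluster $i$ is $x_i+g$ with $g\sim\mathcal N(0,I/d)$, and it has label $y_i$. The noise is thus about as long as the center.

**Corollary 3.8.** For each $\kappa>1$ there is a constant $C$ with the following property. Let $\min\{m,n\}\ge C$ and $d\ge n^2$. Draw at least $n^2$ independent points from each cluster, and at most $e^n$ in total. With probability at least $1-2e^{-n}$, every maximum margin network for this sample at radius $c=\kappa/\sqrt n$ satisfies, for each $i$,
$$\Pr_g\big[\,y_if_\theta(x_i+g+\delta)\le0\text{ for some }\|\delta\|_2\le\rho_*/C\,\big]\le e^{-d\rho_*^2/C}.$$

The lower bound of Theorem 3.5 and Corollary 3.8 also hold for networks with bias terms, as noted in Appendix A.

**Clean Risk.** Li et al. (2019) observed in experiments that adversarial training speeds up the decay of the clean loss of a network, and that the effect fades as the width grows. Maximum margin networks show the same dependence on the width.

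**Corollary 3.9.** In the case $\kappa>1$ of Theorem 3.5, at least half of the samples satisfy
$$1+\frac{c}{3\rho_*}\le\frac{y_if_\theta(x_i)}{M_i(\theta)}\le1+\frac{Cc}{\rho_*},$$
where $C$ depends only on $\kappa$. Along the ray through $\theta$, the clean loss of each such sample is therefore its adversarial loss raised to the power $1+\Theta(1/\sqrt{\min\{m,n\}})$.

### 3.2 Adversarial Perturbation with Bounded $\ell_q$-Norm

Proposition 3.2 and Lemmas 3.3 and 3.4 hold for every $q\ge2$. For Gaussian inputs they place the transition at the $\ell_q$-norm margin.

**Theorem 3.10.** Fix $q\in[2,\infty)$ and a nonnegative $\kappa_0\ne1$. There is a constant $C=C(q,\kappa_0)$ with the following property. Let $\min\{m,n\}\ge C$, let $x_i\sim\mathcal N(0,I/d)$ be independent with fixed balanced labels, and set $c=\kappa_0\gamma$. With probability tending to one as $d\to\infty$, we have $\gamma\le C/\sqrt n$, every network has $\rho(\theta)\le C\rho_*$, and every maximum margin network satisfies
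$$\rho(\theta)\le C/\sqrt n\quad\text{if }\kappa_0<1,\qquad\qquad\rho(\theta)\ge\rho_*/C\quad\text{if }\kappa_0>1.$$

## 4 Discussions

On the data studied here, the training radius decides whether a linear solution remains available. Once it does not, the width determines the robustness of the maximum margin network.

Our results on **optimization** are narrower than those on maximum margin networks. Theorem 3.7(ii) uses continuous time, exact inner maximization, a stronger orthogonality condition, width $n^9$, and the initialization (4). We have not proved it for Gaussian initialization, where many preactivations start near zero and our stability argument does not apply. Whether gradient descent attains radius $\sqrt{m/n}$ for $m\le n$ also remains open.

Our assumptions on the **data** matter as well. Lemma 3.4 needs only a bound on the class covariances, but the existence of a network with small deficit uses near orthogonality and balanced labels. It would be valuable to know how much robustness the bias adds when $n\gg d$, and in **deeper networks**.

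## Appendix A. Proofs of Proposition 3.2 and Lemmas 3.3 and 3.4

We drop $\theta$ from the notation when it is clear. We repeatedly use that $f$ is positively homogeneous in $x$ and that
$$|f(x+u)-f(x)|\le\sum_j|a_j||w_j^\top u|.\tag{6}$$

We also need the form of $\partial M_i$. Suppose that $M_i$ is differentiable at $\theta$ and that $x$ attains the minimum defining it. Then $\theta'\mapsto y_if_{\theta'}(x)-M_i(\theta')$ is minimized at $\theta$, so $\nabla M_i(\theta)\in\partial_\theta(y_if_\theta(x))$. Taking limits and convex hulls, we find that at any $\theta$, every element of $\partial M_i(\theta)$ has components
$$\mathbb E_i[y_i\sigma(w_j^\top x)]\ \text{ in }a_j,\qquad\mathbb E_i[y_ia_jg_jx]\ \text{ in }w_j.\tag{7}$$
Here $\mathbb E_i$ is a finite convex combination over pairs $(x,g)$ in which $x$ minimizes $y_if$ on $B_i$ and $g_j\in\partial\sigma(w_j^\top x)\subset[0,1]$.

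**Proof of Proposition 3.2.** (a) Let $E=\operatorname{span}\{w_j\}$, and let $d_i$ be the $\|\cdot\|$-distance from $x_i$ to $E^\perp$. Since $f$ vanishes on $E^\perp$, we have $\rho_i\le d_i$. By duality, $d_i=v_i^\top x_i$ for some $v_i\in E$ with $\|v_i\|_*\le1$. The matrix $A=(v_i^\top x_l)_{i,l}$ has rank at most $\min\{m,n\}$, and its rows have Euclidean norm at most $D$. Hence
$$\sum_id_i=\operatorname{tr}A\le\sqrt{\operatorname{rank}A}\,\|A\|_F\le nD\rho_*.\tag{8}$$

(b) Let $\ell$ be the largest power of two not exceeding $\min\{m/4,k\}$. Then $k/\ell\le4/\rho_*^2$. Form $H\in\{\pm1\}^{\ell\times k}$ by cycling through the columns of an $\ell\times\ell$ Hadamard matrix. We have $HH^\top\preceq\lceil k/\ell\rceil\ell I\preceq2kI$.

Split the vector $(X^\top X)^{-1}X^\top x$ according to the labels into $x^+,x^-\in\mathbb R^k$, and define
$$f^\circ(x)=\frac1\ell\big(\|Hx^+\|_1-\|Hx^-\|_1\big).$$
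Since $|t|=\sigma(t)+\sigma(-t)$, this is a network with $4\ell\le m$ neurons. The linear map $x\mapsto(x^+,x^-)$ has Euclidean operator norm at most $(1-\zeta)^{-1/2}$, and $\|Hv\|_1/\ell\le\sqrt{2k/\ell}\,\|v\|_2$. Therefore
$$y_if^\circ(x_i)=1,\qquad N\le\frac{4\sqrt k}{\sqrt{1-\zeta}},\qquad\mathrm{Lip}(f^\circ)\le\frac{4}{\rho_*\sqrt{1-\zeta}}.$$
Using $M\ge1-c\,\mathrm{Lip}(f^\circ)$, we get
$$\frac{4M}{sN}\ge\frac{\sqrt{1-\zeta}-4c/\rho_*}{\sqrt{1+\zeta}}\ge1-\zeta-\frac{4c}{\rho_*}>0.$$
Thus (2) is feasible. Its feasible set is closed, so solutions exist, and their ratio $M/N$ is at least that of $f^\circ$. ∎

**Proof of Lemma 3.3.** For $x\in B_i$, Assumption 2.1 gives
$$\|X^\top x\|_1\le1+\sqrt n\,\zeta+c\sqrt{n(1+\zeta)}\le2(1+c\sqrt n).$$
Set $\Lambda=2(1+c\sqrt n)/\beta$. Then $\|X^\top w\|_1\le\Lambda\,u^\top w$ for the generators of $\mathcal K$, and hence for all $w\in\mathcal K$.

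Let $S_\pm=\sum_{j:\pm a_j>0}a_jw_j^\top u$. All terms are nonnegative, and $S=S_++S_->0$ because $N>0$. We have $f(u)=S_+$, $f(-u)=-S_-$, and
$$\sum_i\sum_j|a_j||w_j^\top x_i|\le\Lambda S.$$
Suppose that $S_+\ge S/2$; the other case is symmetric. Some negative sample has $\sum_j|a_j||w_j^\top x_i|\le\Lambda S/k$. By (6),
$$f(x_i+tu)\ge tS/2-\Lambda S/k.$$
This is positive when $t>2\Lambda/k=8(1+c\sqrt n)/(n\beta)$.

Finally, let $\theta$ solve (2). Then $M(\theta)=1$, so $N(\theta)>0$. By homogeneity, the function $\theta'\mapsto M(\theta')-\|\theta'\|_2^2/\|\theta\|_2^2$ is nonpositive, and it vanishes at $\theta$. Hence $2\theta/\|\theta\|_2^2\in\partial M(\theta)\subset\operatorname{conv}\bigcup_i\partial M_i(\theta)$. By (7), $w_j\in a_j\mathcal K$, and so $a_jw_j\in\mathcal K$. ∎

**Proof of Lemma 3.4.** Discard the neurons with $a_jw_j=0$, and define
$$p_j=\frac{|a_j|\|w_j\|_2}{N},\qquad\hat w_j=\frac{w_j}{\|w_j\|_2},\qquad\tilde x_i=x_i-\mu_{y_i},\qquad h(t)=\frac{|t|}{1+|t|}.$$
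For every $j$ we have $\operatorname{avg}_\pm\hat w_j^\top\tilde x_i=0$ and $\operatorname{avg}_\pm(\hat w_j^\top\tilde x_i)^2\le\operatorname{avg}_\pm(\hat w_j^\top x_i)^2\le s^2$.

Take any $z$ with $\|z-\mu_+\|\le c$ and $\|z-\mu_-\|\le c$. Then $\tilde x_i+z\in B_i$ for all $i$, so
$$2M\le\operatorname{avg}_+f(\tilde x_i+z)-\operatorname{avg}_-f(\tilde x_i+z).$$
Write $\sigma(t)=(t+|t|)/2$. The linear terms cancel, because both translated classes have mean $z$. With $t_j=\hat w_j^\top z/s$, Jensen's inequality gives
$$s|t_j|\le\operatorname{avg}_\pm|\hat w_j^\top(\tilde x_i+z)|\le s\sqrt{1+t_j^2}.$$
Consequently,
$$2M\le\frac{sN}2\sum_jp_j\Big(\sqrt{1+t_j^2}-|t_j|\Big).$$
Since $\sqrt{1+t^2}-|t|\le1/(1+|t|)=1-h(t)$, we obtain
$$\sum_jp_j\,h(\hat w_j^\top z/s)\le\varepsilon.\tag{9}$$

For $\|u\|=1$, both points $z=\frac12(\mu_++\mu_-)\pm\Delta u$ are admissible in (9). In particular $\varepsilon\ge0$. We have $h(t-t')\le h(t)+h(t')$ and $|\hat w_j^\top u|\le\|u\|_2\le1$. Hence
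$$\frac{2\Delta}{s+2\Delta}\sum_jp_j|\hat w_j^\top u|\le\sum_jp_j\,h(2\Delta\,\hat w_j^\top u/s)\le2\varepsilon.$$
Together with (6), this proves the Lipschitz bound. If $\varepsilon\le1/2$, then $M\ge sN/8$, and the last claim follows from $s\Delta/(s+2\Delta)\ge\min\{s,\Delta\}/3$. ∎

For networks with biases $b_j$, use $t_j=(w_j^\top z+b_j)/(s\|w_j\|_2)$. Constant terms cancel between the classes, and $b_j$ cancels between the two choices of $z$. Lemma 3.4 therefore remains true. So does Proposition 3.2(b), since $f^\circ$ is still available.

## Appendix B. Proofs for Maximum Margin Networks in Section 3.1

**Proof of Theorem 3.5.** The hypotheses give $\zeta\le|1-\kappa|/2$.

If $\kappa<1$, let $u$ be the unit maximum margin linear classifier. By (3), Lemma 3.3 applies with $\beta=\gamma-c\ge(1-\kappa)/(2\sqrt n)$. This gives the upper bound.

If $\kappa>1$, then (3) gives $\Delta\ge(\kappa-1)/(2\sqrt n)$. Proposition 3.2(b) gives $\varepsilon\le5\kappa/\sqrt{\min\{m,n\}}\le1/2$. Since $s\ge1/\sqrt n$, Lemma 3.4 gives the lower bound. ∎

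**Proof of Theorem 3.6.** We keep the notation from the proof of Lemma 3.4. The hypotheses imply $n\ge400$, $\varepsilon\le5c/\rho_*\le1/2$ and $\|\mu_\pm\|_2\le s\le3c/4$. Thus every $z$ with $\|z\|_2\le c/4$ is admissible in (9). Define
$$T(z)=\sum_jp_j\min\{|\hat w_j^\top z|,2s\},\qquad J_i=\sum_jp_j\big(|\hat w_j^\top\tilde x_i|-2s\big)_+.$$
The inequality $|\sigma(t+t')-\sigma(t)-\sigma(t')|\le\min\{|t|,|t'|\}$ gives, for all $z$,
$$|f(\tilde x_i+z)-f(\tilde x_i)-f(z)|\le N\,(T(z)+J_i).\tag{10}$$
Since $\min\{|t|,2\}\le3h(t)$, inequality (9) gives $T(z)\le3\varepsilon s$ for $\|z\|_2\le c/4$.

Next we bound the $J_i$. Let $F_\pm=\operatorname{avg}_\pm y_if(\tilde x_i)$. Then $F_\pm\ge M$, and the linear part of each ReLU contributes nothing to $F_\pm$. On the class with label $\operatorname{sign}(a_j)$, use
$$|t|\le\frac{t^2+s^2}{2s}-(|t|-2s)_+.$$
On the other class, use $-|t|\le-(|t|-2s)_+$. This yields
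$$(1-\varepsilon)\frac{sN}2=2M\le F_++F_-\le\frac N2\big(s-\operatorname{avg}_+J_i-\operatorname{avg}_-J_i\big).$$
Hence $\operatorname{avg}_+J_i+\operatorname{avg}_-J_i\le\varepsilon s$ and $F_\pm\le M+\varepsilon sN/2$.

For $\|z\|_2\le c/4$, averaging (10) over each class gives $M\le F_\pm\pm f(z)+4\varepsilon sN$. Thus $|f(z)|\le4.5\,\varepsilon sN$.

Set $R=\rho_*/2500$. Since $\rho_i\ge c$, we may assume that $R>c$. We have $f(\lambda z)=\lambda f(z)$ and $T(\lambda z)\le\lambda T(z)$ for $\lambda\ge1$. Therefore, for $\|z\|_2\le R$,
$$|f(z)|+NT(z)\le7.5\,\varepsilon sN\cdot\frac{4R}c\le0.06\,sN.$$
By Markov's inequality, $J_i\le s/16$ for all but a fraction $8\varepsilon\le40c/\rho_*$ of the samples. For these samples, (10) and $y_if(\tilde x_i)\ge M\ge sN/8$ give $y_if(\tilde x_i+z)>0$ whenever $\|z\|_2\le R$. It follows that $\rho_i\ge\max\{R-c,c\}\ge R/2$. ∎

**Proof of Corollary 3.8.** Consider a cluster with $\ell\ge n^2$ points. Its $d\times\ell$ noise matrix has operator norm at most $(\sqrt d+\sqrt\ell+n)/\sqrt d$, except with probability $e^{-n^2/2}$. In that case the average of $|w^\top g|$ over the cluster is at most $3\|w\|_2/n$ for every $w$. Also, the projection of each noise vector onto $\operatorname{span}\{x_i\}$ has norm at most $3\sqrt{n/d}\le3/\sqrt n$, except with probability $e^{-2n}$. All these events hold together with probability at least $1-2e^{-n}$.

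Write $M^{\mathrm S}$ for the adversarial margin on the sample, and keep $M$ and $\varepsilon$ for the centers. The network $f^\circ$ depends only on the projection of its input. Its sample margin is therefore at least its margin on the centers at radius $c+3/\sqrt n$. Thus a maximum margin network for the sample satisfies
$$\frac{4M^{\mathrm S}}{sN}\ge1-\zeta-\frac{4(\kappa+3)}{\rho_*\sqrt n}.$$
Averaging (6) over a cluster gives $M\ge M^{\mathrm S}-3N/n$. Hence $\varepsilon\le(4\kappa+22)/\sqrt{\min\{m,n\}}\le1/2$. By Lemma 3.4, $\mathrm{Lip}(f)\le C'M/\rho_*$, where $C'$ depends only on $\kappa$.

For a fresh $g$, inequality (6) gives $|\mathbb Ef(x_i+g)-f(x_i)|\le N/\sqrt d\le M/4$. By Gaussian concentration, $y_if(x_i+g)\ge M/2$ except with probability $\exp(-dM^2/(32\,\mathrm{Lip}(f)^2))$. On that event, $y_if(x_i+g+\delta)>0$ whenever $\|\delta\|_2<\rho_*/(2C')$. ∎

**Proof of Corollary 3.9.** The upper bound follows from $y_if(x_i)\le M_i+c\,\mathrm{Lip}(f)$ and Theorem 3.5. For the lower bound, move $x_i$ a distance $c$ toward its nearest point in $E^\perp$. This multiplies $f$ by $1-c/d_i$, so $M_i\le(1-c/d_i)\,y_if(x_i)$. By (8), at least half of the samples have $d_i\le3\rho_*$. ∎

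## Appendix C. Proof of Theorem 3.7

The function $\mathcal L=\mathcal L_{\mathrm{adv}}$ is locally Lipschitz and definable in an o-minimal structure. Such functions obey the chain rule along absolutely continuous curves (Davis et al., 2020). Hence $\frac d{dt}\mathcal L=-\|\dot\theta\|_2^2$ almost everywhere along (1), and solutions extend to all $t\ge0$. By (7),
$$\dot w_j=\frac1n\sum_ie^{-M_i}\,\mathbb E_i[y_ia_jg_jx],\qquad\frac d{dt}\big(a_j^2-\|w_j\|_2^2\big)=0.\tag{11}$$

### C.1 Below the Linear Margin

Take $u$ and $\beta$ as in the proof of Theorem 3.5. By (11), each $a_j$ keeps its sign, $|a_j|\ge a_{\min}$ for some $a_{\min}>0$, and
$$\operatorname{sign}(a_j)\,(w_j(t)-w_j(0))\in\mathcal K.$$
The cone $\mathcal K$ is closed, and on it $u^\top w$ is at least a positive multiple of $\|w\|_2$. Thus $\Psi=\sum_j\operatorname{sign}(a_j)u^\top w_j$ is nondecreasing, and $\theta$ is bounded if $\Psi$ is.

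If $\rho(\theta(t))\le c$ for all $t$, there is nothing to prove. Otherwise $\mathcal L<1$ from some time on, so at every later time some $M_i$ is positive. Every minimizer for that sample activates at least one neuron. Hence $\dot\Psi\ge\beta a_{\min}e^{-M_i}/n$. If $\Psi$ were bounded, this derivative would be bounded away from zero, which is impossible. So $\Psi\to\infty$ and $\|\theta\|_2\to\infty$.

Every limit point $\bar\theta$ of $\theta/\|\theta\|_2$ therefore has $|\bar a_j|=\|\bar w_j\|_2$ and $\bar a_j\bar w_j\in\mathcal K$. In particular $N(\bar\theta)=1/2$, and Lemma 3.3 applies. The strict inequality in that lemma persists in a neighborhood of $\bar\theta$, and $\rho$ is invariant under scaling. This proves (i). ∎

### C.2 Above the Linear Margin

Here $C$ denotes constants that depend only on $\kappa$, and $n$ is sufficiently large. Let $e_1,\dots,e_n$ be the orthonormal columns of $X(X^\top X)^{-1/2}$. This matrix is within $\zeta$ of $X$ in operator norm. We identify the span of the $e_i$ with $\mathbb R^n$ and set $B_i^\circ=\{x\in\mathbb R^n:\|x-e_i\|_2\le c\}$.

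**Step 1: A concave flow at infinite width.** Call $(\alpha,\xi)\in\{\pm1\}\times\{\pm1\}^n$ a *type*, and let $\mathbb E$ be the uniform average over types. Let $\mathcal H$ be the finite-dimensional space of maps $V$ from types to $\mathbb R^n$, with $\langle V,Z\rangle=\mathbb E[V^\top Z]$. Define
$$\psi_i(v)=\begin{cases}\frac{1+\xi_i}2\,v,&\alpha=y_i,\\-\sigma(v),&\alpha\ne y_i,\end{cases}\qquad Q_i(V)=\min_{x\in B_i^\circ}\mathbb E\,\psi_i(V^\top x),\qquad Q=2\sum_iQ_i.$$
The function $Q$ is finite, concave and positively homogeneous. Hence the flow
$$\dot V(\tau)\in\partial Q(V(\tau)),\qquad V(0)(\alpha,\xi)=\xi,$$
has a unique solution (Brézis, 1973). For almost every $\tau$,
$$\langle V,\dot V\rangle=Q(V),\qquad\langle Z,\dot V\rangle\ge Q(Z)\quad\text{for all }Z\in\mathcal H.\tag{12}$$
By Danskin's theorem, $\dot V=2\sum_iH_i$. Here $H_i$ is a convex combination of maps $(\alpha,\xi)\mapsto g'x$, where $x$ attains the minimum in $Q_i(V)$ and $g'\in\partial\psi_i(V^\top x)$. For every type this gives $\|\dot V\|_2\le2(\sqrt n+nc)\le C\sqrt n$. We consider only $\tau\in[0,2]$, so also $\|V\|_2\le C\sqrt n$.

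Consider the permutations of $[n]$ that preserve the two classes, and those that exchange them combined with $\alpha\mapsto-\alpha$. They act on types and coordinates, and they preserve $Q$ and $V(0)$. By uniqueness they preserve $V(\tau)$. Since they act transitively on $[n]$, all the $Q_i(V(\tau))$ have a common value $\bar Q(\tau)$.

**Step 2: The concave flow reaches a nearly optimal margin.** Define a reference path $R(\tau)\in\mathcal H$ by
$$R_i=(1+\tau)\xi_i\ \text{ if }y_i=\alpha,\qquad R_i=(1-\tau)_+\xi_i\ \text{ if }y_i\ne\alpha.$$
Direct calculation gives $2\sum_i\mathbb E\psi_i(R_i)=\langle R,\dot R\rangle$ for $\tau\ne1$. Also $\mathbb E|R^\top\delta|\le3\|\delta\|_2$. Therefore
$$Q(R)\ge\langle R,\dot R\rangle-C\sqrt n.\tag{13}$$

For an upper bound on $Q$, use the points $x_i^\circ=e_i-y_iy/n$. They lie in $B_i^\circ$ because $\kappa>1$, and $\sum_iy_ix_i^\circ=0$. For $\tau\ne1$, the definition of $\psi_i$ gives $\psi_i(v)\le\frac12(\alpha y_i+\dot R_i)v$. Since $\mathbb E(y^\top\dot R)^2\le n$, we obtain
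$$Q(V)\le\Big\langle V,\ \dot R-\frac{y^\top\dot R}{n}\,y\Big\rangle\le\langle V,\dot R\rangle+\|V\|_{\mathcal H}.\tag{14}$$
Combining (12)–(14),
$$\frac12\frac d{d\tau}\|V-R\|_{\mathcal H}^2\le Q(V)-Q(R)-\langle V-R,\dot R\rangle\le C\sqrt n.$$
Hence, on $[0,2]$,
$$\|V-R\|_{\mathcal H}^2\le C\sqrt n.\tag{15}$$

On $[1,2]$ we have $R=(1+\tau)\sqrt k\,\hat R$ for a fixed unit vector $\hat R\in\mathcal H$. By (13), $Q(\hat R)\ge\sqrt k-C$. By (15), $\|V\|_{\mathcal H}\ge\sqrt n$ on this interval. The function $J=\|V\|_{\mathcal H}-\langle V,\hat R\rangle$ is nonnegative, and it satisfies
$$J(1)\le\frac{\|V(1)-R(1)\|_{\mathcal H}^2}{2\|R(1)\|_{\mathcal H}}\le C,\qquad\dot J\le\frac{Q(V)}{\|V\|_{\mathcal H}}-Q(\hat R).$$
Integrating over $[1,2]$, we find a deterministic $\tau_*\in[1,2]$ at which $Q(V)/\|V\|_{\mathcal H}\ge\sqrt k-C$. Since $Q(V)=4k\bar Q$,
$$\bar Q(\tau_*)\ge\frac{1-C/\sqrt n}{4\sqrt k}\,\|V(\tau_*)\|_{\mathcal H}\ge\frac14.\tag{16}$$

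**Step 3: The frozen activations are almost always correct.** We claim that for all $\tau\in[0,2]$, $i\in[n]$ and $x\in B_i^\circ$,
$$\Pr\big[\alpha=y_i,\ \xi_iV^\top x<\tfrac12\big]\le Ce^{-n/C}.\tag{17}$$

Fix $\alpha$, and compare the trajectories of two types whose sign vectors $\xi,\xi'$ differ in $\ell$ places. By monotonicity of $\partial\sigma$, the terms $H_l$ with $y_l\ne\alpha$ cannot increase the distance between the trajectories. The remaining terms contribute $\sum_{l:y_l=\alpha}(\xi_l-\xi_l')\bar x_l$ to the difference of the velocities, for some $\bar x_l\in B_l^\circ$. This vector has norm at most $2\sqrt\ell+2c\ell\le C\sqrt\ell$. Thus $\|V(\alpha,\xi)-V(\alpha,\xi')\|_2\le C\sqrt\ell$. The same bound holds for $R$.

By (15) and Markov's inequality, a set $\mathcal A$ containing at least half of the sign vectors has $\|V-R\|_2\le Cn^{1/4}$. By concentration on the cube, the Hamming distance from $\xi$ to $\mathcal A$ exceeds $\ell$ with probability at most $2e^{-\ell^2/(2n)}$. Put $\eta=1/(4\kappa+12)$, and take $\ell$ to be a small constant times $n$. We conclude that $\|V-R\|_2\le\eta\sqrt n$ except with probability $Ce^{-n/C}$.

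The values of $(y_l,\xi_l)$ split $[n]$ into four blocks. Each has at least $n/5$ elements, except with probability $Ce^{-n/C}$. By the symmetry in Step 1, $V-R$ is constant on each block. On these events, therefore, $\|V-R\|_\infty\le3\eta$.

Write $x=e_i+\delta$. Hoeffding's inequality gives $|R^\top\delta|\le1/4$ except with probability $2e^{-n/C}$. When all these events hold and $\alpha=y_i$,
$$\xi_iV^\top x\ge1-3\eta-\tfrac14-\eta\sqrt n\,c=\tfrac12.$$
This proves (17).

**Step 4: Sampling the types.** Let $V_j(\tau)$ be the trajectory of the type $(\alpha_j,\xi_j)$. Write $\mathbb E_m$ for the average over $j\in[m]$, and write $\langle\cdot,\cdot\rangle_m$ and $\|\cdot\|_m$ for the corresponding inner product and norm. Set
$$b_i(v)=\mathbf 1\{\alpha=y_i\}\,(\tfrac12-\xi_iv)_+,\qquad\omega=n^{-10/3}.$$
The quantities $\psi_i(V^\top x)$ and $b_i(V^\top x)$ are bounded by $C\sqrt n$ and are $C\sqrt n$-Lipschitz in $(\tau,x)$. By (17), the mean of the latter is exponentially small.

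An $n^{-5}$-net of $[0,2]\times B_i^\circ$ has at most $e^{Cn\log n}$ points. At each of them, Hoeffding's inequality bounds the probability of a deviation $\omega/2$ by $2e^{-m\omega^2/(Cn)}\le2e^{-n^{4/3}/C}$. We also apply Hoeffding's inequality to $\|V_j(\tau_*)\|_2^2$. With probability at least $1-e^{-n}$, we get for all $\tau$, $i$ and $x\in B_i^\circ$,
$$|(\mathbb E_m-\mathbb E)\psi_i(V^\top x)|\le\omega,\qquad\mathbb E_mb_i(V^\top x)\le2\omega,\qquad\|V(\tau_*)\|_m\le\|V(\tau_*)\|_{\mathcal H}+1.\tag{18}$$
The rest of the proof is deterministic on this event.

**Step 5: The network follows the concave flow.** Rescale a solution of (1) by
$$U_j=\frac mr\,w_j,\qquad\tau(t)=\frac m{2nr}\int_0^t\mathcal L(\theta(t'))\,dt'.$$
By (11), in the time $\tau$,
$$\dot U=2\sum_i\pi_iG_i,\qquad\pi_i=\frac{e^{-M_i}}{\mathcal L},\qquad G_{ij}=\mathbb E_i[y_ia_jg_jx].$$
Here $\sum_i\pi_i=n$, and $\lambda_i:=M_i/r=\langle U,G_i\rangle_m$.

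While $\tau\le2$ and $|a_j|\le2$, we have $\|U_j\|_2\le Cn$ and hence $\|w_j\|_2\le Cn^{-7}$. The conservation law in (11) then gives $|a_j-\alpha_j|\le Cn^{-14}$. These bounds therefore hold for as long as $\tau\le2$. In particular $\mathcal L$ is bounded below there, so $\tau$ reaches $2$ in finite time.

Define
$$\mathcal E=\|U-V\|_m^2,\qquad\mathcal E_i=\mathbb E_m\big[((U-V)^\top e_i)^2\big]+c^2\mathcal E.$$
Then $\sum_i\mathcal E_i\le(1+\kappa^2)\mathcal E$ and $\mathcal E(0)\le n\zeta^2\le\omega$. The projection onto $\mathbb R^n$ of any point of $B_i$ is within $\zeta$ of $B_i^\circ$, and any point of $B_i^\circ$ is within $\zeta$ of $B_i$. Using (18), $\zeta\le n^{-5}$ and the bounds on $U_j$ and $a_j$, we get for every $x\in B_i\cup B_i^\circ$,
$$\begin{aligned}
\mathbb E_m\psi_i(V^\top x)&\ge\bar Q-C\omega,&\qquad\mathbb E_m[y_i\alpha\,\sigma(U^\top x)]&\ge\lambda_i-C\omega,\\
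\mathbb E_mb_i(V^\top x)&\le C\omega,&\mathbb E_m[((U-V)^\top x)^2]&\le C\mathcal E_i.
\end{aligned}\tag{19}$$

We next record two scalar inequalities. Fix a type and real numbers $u,v$. Let $g\in\partial\sigma(u)$, $g'\in\partial\psi_i(v)$ and $\chi=4(u-v)^2+3b_i(v)$. Then
$$y_i\alpha\,gv\ge\psi_i(v)-\chi,\qquad g'u\ge y_i\alpha\,\sigma(u)-\chi.\tag{20}$$
Both hold without the term $\chi$ if $\alpha\ne y_i$, or if $\alpha=y_i$ and $\xi_iu>0$. In the remaining case it suffices to show that $|u|+|v|\le\chi$. If $\xi_iv\ge1/4$, then $|u|+|v|=|u-v|\le4(u-v)^2$. Otherwise $b_i(v)\ge\max\{|v|,1/4\}$, and we use $|u|\le|v|+(u-v)^2+1/4$.

Apply (20) with $u=U_j^\top x$ and $v=V_j^\top x$ at the points $x$ that make up $G_i$ and $H_i$. Averaging and using (19), we obtain
$$\langle V,G_i\rangle_m\ge\bar Q-C(\mathcal E_i+\omega),\qquad\langle U,H_i\rangle_m\ge\lambda_i-C(\mathcal E_i+\omega).\tag{21}$$
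The points that make up $H_i$ attain the minimum in $Q_i(V)$, and $g'v=\psi_i(v)$. Thus (18) also gives
$$\langle V,H_i\rangle_m\le\bar Q+\omega.\tag{22}$$
It follows that
$$\begin{aligned}
\frac14\dot{\mathcal E}&=\sum_i\langle U-V,\ \pi_iG_i-H_i\rangle_m\\
&\le\sum_i(\pi_i-1)(\lambda_i-\bar Q)+C\sum_i(\pi_i+1)(\mathcal E_i+\omega).
\end{aligned}\tag{23}$$
The first sum in the last line is nonpositive by Chebyshev's sum inequality, because the $\pi_i$ have mean one and decrease with $\lambda_i$.

Since $\|G_i\|_m,\|H_i\|_m\le C$, inequalities (21) and (22) also imply
$$|\lambda_i-\bar Q|\le C(\sqrt{\mathcal E}+\mathcal E+\omega).$$
As long as $\mathcal E\le n^{-9/4}$, this gives $|M_i-r\bar Q|\le1$ for all $i$, and so $\pi_i\le e^2$. Then (23) gives $\dot{\mathcal E}\le C(\mathcal E+n\omega)$. Grönwall's inequality yields $\mathcal E\le Cn^{-7/3}$, which is smaller than $n^{-9/4}$. By continuity, throughout $[0,2]$,
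$$\mathcal E\le Cn^{-7/3},\qquad|\lambda_i-\bar Q|\le Cn^{-7/6}.$$

Let $t_0$ be the time at which $\tau=\tau_*$. By (14), $\bar Q\le C$, so $\mathcal L\ge e^{-Cr-1}$ up to this time. Hence $t_0\le(4nr/m)e^{Cr+1}\le e^{Cr}$. At $t_0$ we have $\|a\|_2\|W\|_F\le(1+Cn^{-14})\,r\|U\|_m$. Together with (16) and (18), this gives
$$\frac{M}{\|a\|_2\|W\|_F}\ge\frac{1-C/\sqrt n}{4\sqrt k},\qquad M\ge\frac r5.\tag{24}$$
Since $N\le\|a\|_2\|W\|_F$, the first inequality gives $\varepsilon\le C/\sqrt n$. Lemma 3.4 and (3) now give (5) at $t_0$.

**Step 6: The margin persists.** Let $r\ge\sqrt n\log n$ and $\Phi=-\log(n\mathcal L)$, so that $M-\log n\le\Phi\le M$. By (24), at time $t_0$,
$$\frac{\Phi}{\|a\|_2\|W\|_F}\ge\frac{1-C/\sqrt n}{4\sqrt k}.\tag{25}$$
We show that the left side is nondecreasing afterwards, following Lyu and Li (2020). Derivatives are now taken in $t$. Put $\nu=\frac1n\sum_ie^{-M_i}M_i$, which satisfies $\nu\ge\mathcal L\Phi>0$ for $t\ge t_0$. By (7), $a^\top\dot a=\langle W,\dot W\rangle_F=\nu$. The Cauchy–Schwarz inequality gives
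$$\dot\Phi=\frac{\|\dot\theta\|_2^2}{\mathcal L}\ge\frac{\nu^2}{\mathcal L}\Big(\frac1{\|a\|_2^2}+\frac1{\|W\|_F^2}\Big)\ge\Phi\,\frac d{dt}\log\big(\|a\|_2\|W\|_F\big).$$
Thus (25) holds for all $t\ge t_0$. Since $M\ge\Phi$, so does (5). ∎

## Appendix D. Proof for Section 3.2

**Proof of Theorem 3.10.** Let $Z$ be a standard normal variable, and let $K=(\mathbb E|Z|^q)^{1/q}$. Fix $n$ and let $d\to\infty$. All limits below are in probability.

By the law of large numbers, $\zeta\to0$ and
$$\|X\lambda\|=\Big(\frac1d\sum_{l=1}^d\big|\sqrt d\,(X\lambda)_l\big|^q\Big)^{1/q}\to K\|\lambda\|_2.$$
These functions of $\lambda$ are convex, so the convergence is uniform on compact sets. Hence $D\to K$, and both $\gamma$ and $\bar\gamma$ tend to $K/\sqrt n$. Proposition 3.2(a) gives $\rho\le C\rho_*$ for every network.

Suppose that $\kappa_0>1$. Then $\Delta\to(\kappa_0-1)K/\sqrt n$, and Proposition 3.2(b) gives $\varepsilon\le5\kappa_0K/\sqrt{\min\{m,n\}}\le1/2$. Lemma 3.4 gives $\rho\ge\rho_*/C$.

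Suppose that $\kappa_0<1$. The variables $Z_l=\sqrt{d/n}\,(Xy)_l$ are independent and standard normal. Define $v\in\mathbb R^d$ by $v_l=\operatorname{sign}(Z_l)|Z_l|^{q-1}/\sqrt d$. The law of large numbers gives
$$y_ix_i^\top v\to\frac{K^q}{\sqrt n},\qquad\|v\|_*\to K^{q-1},\qquad\|v\|\to\big(\mathbb E|Z|^{q(q-1)}\big)^{1/q}.$$
Therefore
$$\min_{x\in B_i}y_ix^\top v=y_ix_i^\top v-c\|v\|_*\to\frac{(1-\kappa_0)K^q}{\sqrt n}.$$
Lemma 3.3 applies with $u=v/\|v\|$ and with $\beta\sqrt n$ bounded below by a positive constant depending only on $q$ and $\kappa_0$. It gives $\rho\le C/\sqrt n$. ∎
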